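# Cost efficiency with dependent price ranges: every 0/1 polytope has extension complexity $O((2-\varepsilon)^m)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $m$ input prices is only known to lie in a range, the upper bound of cost efficiency (CE) is the value of one linear program with about $2m$ price restrictions. We study the case in which only some combinations of low and high prices are admissible, so that the price set is the convex hull of an arbitrary subset of the $2^m$ extreme prices. We prove that, with auxiliary variables, $O(2^{(1-c)m})$ inequalities always suffice, where $c>0$ is a very small absolute constant. The same bound holds for the extension complexity of every 0/1 polytope in $\mathbb R^m$. This improves the bound $O(2^m/m)$ and answers a question of Hrubeš and Talebanfard. For almost all subsets, we show that the least number of inequalities is $2^{m/2}$ up to a factor polynomial in $m$. For almost all partial rankings of the prices, $O(m\log^4 m)$ inequalities suffice. All the models are exact. The bounds count inequalities, not coefficients or running time.

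*Keywords:* DEA; Cost efficiency; Price uncertainty; Extreme point; Extended formulation; 0/1 polytope

## 1. Introduction

In data envelopment analysis (DEA), the cost efficiency of a decision making unit (DMU) is the least cost of producing its outputs divided by its observed cost [5]. Prices are rarely known exactly, and several authors have therefore bounded this measure over a set of prices. Kuosmanen and Post [11] used a polyhedral cone of prices. Camanho and Dyson [3] used price ranges, which they expressed by $m(m-1)$ restrictions on price ratios.

The size of the resulting programs has been a recurring concern; see, e.g., [9]. Mostafaee and Saljooghi [15] allowed ranges for inputs, outputs and prices, and showed that one auxiliary variable reduces the $m(m-1)$ restrictions to $2m$. For other convex price sets they proposed to enumerate the extreme points. However, Fang and Li [4] showed that the upper bound of CE need not be attained at an extreme point. A model for the upper bound must therefore describe the whole price set.

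How far does the saving obtained in [15] extend? Suppose that prices are dependent, in the sense that some combinations of low and high prices are excluded. The price set is then an affine copy of a 0/1 polytope, that is, of the convex hull of a subset of $\{0,1\}^m$. The direct model has one nonnegative multiplier for each admissible combination, and hence up to $2^m$ inequalities.

The least number of inequalities that describe a polytope, when auxiliary variables are allowed, is its extension complexity; see Yannakakis [18]. Rothvoß [16] proved by counting that some 0/1 polytopes need $2^{(1-o(1))m/2}$ inequalities. Averkov et al. [2] gave such a bound for almost all of them. The best general upper bound known to us is $O(2^m/m)$ [6,8]. Hrubeš and Talebanfard [8] asked whether it can be improved to $O(2^{\alpha m})$ for some $\alpha<1$.

In this paper we answer their question affirmatively, and obtain exact CE models of that size for every set of admissible combinations. We also prove that the exponent $1/2$ of the counting bound is correct for almost all 0/1 polytopes. The method for the latter result gives models of nearly linear size for almost all partial rankings of prices.

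Section 2 states the CE model, and Section 3 reduces the construction of small models to a combinatorial problem. Section 4 treats almost all price sets. Section 5 contains the main result, on arbitrary price sets. Section 6 compares the results with earlier work, Section 7 gives an example, and Section 8 concludes.

## 2. Preliminaries

Consider $n$ DMUs with $m$ inputs and $s$ outputs. The data of $\mathrm{DMU}_j$ lie in positive ranges $[x_j^L,x_j^U]$ and $[y_j^L,y_j^U]$. The unit under assessment, $\mathrm{DMU}_o$, faces price ranges with $0<w_i^L<w_i^U$. A *pattern* $v\in\{0,1\}^m$ determines the extreme price vector $w^v$ by
$$w_i^v=w_i^L+v_i(w_i^U-w_i^L),\qquad i=1,\dots,m.$$
Let $S\subseteq\{0,1\}^m$ be a nonempty set of admissible patterns. Let $W(S)$ be the convex hull of $\{w^v:v\in S\}$, and let $K(S)$ be the cone that it generates.

The upper bound $CE_o^U$ is the largest cost efficiency of $\mathrm{DMU}_o$ over all data in the ranges and all $w\in W(S)$. For fixed $w$, the maximum is attained when $\mathrm{DMU}_o$ has data $(x_o^L,y_o^U)$ and every other unit has data $(x_j^U,y_j^L)$ [15, Theorem 1]. Since CE is unchanged when $w$ is rescaled, the multiplier form gives
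$$
\begin{aligned}
CE_o^U=\max\quad & u y_o^U\\
\text{s.t.}\quad & wx_o^L=1,\qquad uy_o^U\le 1,\\
& uy_j^L\le wx_j^U,\qquad j\ne o,\\
& u\ge0,\qquad w\in K(S).
\end{aligned}\tag{1}
$$

A *price model* for a cone $K$ is a homogeneous system of linear equations and inequalities, in $w$ and auxiliary variables, whose solution set projects onto $K$. Its *size* is the number of inequalities, including sign restrictions. Similarly, the extension complexity $\operatorname{xc}(\operatorname{conv}S)$ is the least number of inequalities in a linear system, not necessarily homogeneous, whose solution set projects onto $\operatorname{conv}S$.

The first theorem shows that no other set of price restrictions can take the place of a price model for $K(S)$.

**Theorem 1.** *Let $K\subseteq\mathbb R_+^m$ be a polyhedral cone. Model (1), with $K$ in place of $K(S)$, has value $CE_o^U$ for every data set if and only if $K=K(S)$.*

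**Proof.** Only necessity needs proof. Let $e$ be the vector of ones. Take two DMUs that produce one unit of a single output, with exact inputs $x_o=e$ and $x\in(0,1]^m$. The value of the model is $\max\{wx:w\in K,\ we=1\}$. Every vector of $\mathbb R^m$ is a positive multiple of such an $x$ plus a multiple of $e$. Hence the sections of $K$ and $K(S)$ by the hyperplane $we=1$ have the same support function. The sections coincide, and so do the cones. □

## 3. Price models based on groups of patterns

The direct price model is $w=\sum_{v\in S}\mu_vw^v$ with $\mu\ge0$. We shall leave the multipliers free in sign, and require only that certain sums of them be nonnegative.

An affine function $\ell$ on $\mathbb R^m$ is *valid* if $\ell\ge0$ on $S$. A family $\mathcal T$ of subsets of $S$, called *groups*, is a *group system* for $S$ if every valid $\ell$ has a representation
$$\ell(v)=\sum_{T\in\mathcal T:\ v\in T}z_T\quad\text{for all }v\in S,\qquad\text{with all }z_T\ge0.\tag{2}$$
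The next theorem is a special case of the factorization method of Yannakakis [18].

**Theorem 2.** *If $\mathcal T$ is a group system for $S$, then*
$$w=\sum_{v\in S}\mu_vw^v,\qquad \sum_{v\in T}\mu_v\ge0\quad(T\in\mathcal T),\qquad \mu\ \text{free},\tag{3}$$
*is a price model for $K(S)$ of size $|\mathcal T|$. Also, $\operatorname{xc}(\operatorname{conv}S)\le|\mathcal T|$.*

**Proof.** Taking $\mu\ge0$ shows that every point of $K(S)$ is feasible. Conversely, let $(w,\mu)$ satisfy (3), and let $a$ satisfy $w^va\ge0$ for all $v\in S$. The function $\ell(v)=w^va$ is valid. By (2),
$$wa=\sum_{v\in S}\mu_v\ell(v)=\sum_{T\in\mathcal T}z_T\sum_{v\in T}\mu_v\ge0.$$
Farkas' lemma gives $w\in K(S)$.

For the second assertion, replace the equation in (3) by $\xi=\sum_v\mu_vv$ and $\sum_v\mu_v=1$. The same calculation gives $\ell(\xi)\ge0$ for every valid $\ell$, so the feasible $\xi$ are exactly the points of $\operatorname{conv}S$. □

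**Comment 1.** As $\mu$ varies, the vector formed by $w$ and the group sums ranges over a linear subspace of $\mathbb R^{m+|\mathcal T|}$. Thus $\mu$ can be eliminated, leaving at most $m+|\mathcal T|$ variables and at most as many equations.

Our groups will be chosen by random experiments. The following lemma lets a short list of outcomes serve all valid functions.

**Lemma 1.** *There is a set $\mathcal L$ of at most $2^{m^2}$ valid functions such that it suffices to verify (2) for $\ell\in\mathcal L$. Moreover, let $\mathcal L'\subseteq\mathcal L$, and suppose that for each $\ell\in\mathcal L'$ a certain random object suits $\ell$ with probability at least $\pi>0$. Then some list of $\lceil m^2/\pi\rceil$ outcomes contains a suitable one for every $\ell\in\mathcal L'$.*

**Proof.** Let $k\le m$ be the dimension of $\operatorname{conv}S$. The restrictions of valid functions to $S$ form a pointed cone, namely the intersection of $\mathbb R_+^S$ with a subspace of dimension $k+1$. Each extreme ray is determined by $k$ points of $S$ at which it vanishes. So there are at most $|S|^k\le2^{m^2}$ extreme rays, and we take one function for each.

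In $\lceil m^2/\pi\rceil$ independent trials, a given $\ell$ has no suitable outcome with probability at most $e^{-m^2}<2^{-m^2}$. The union bound completes the proof. □

## 4. Almost all price sets

If the inputs are divided into two parts, a pattern becomes a pair $(p,q)$, and $S$ becomes the edge set of a bipartite graph. An affine function takes the form $f(p)+h(q)$.

Call a bipartite graph $E\subseteq P\times Q$ *$t$-linked* if every $t$-element subset of $P$ is joined by an edge to every $t$-element subset of $Q$.

**Lemma 2.** *Let $E\subseteq P\times Q$ be $t$-linked, and let $N=|P|+|Q|\ge2$. There is a family of at most $(t^2+1)N\lceil t\log_2N\rceil$ subsets of $E$ with the following property: every function $f(p)+h(q)$ that is nonnegative on $E$ is, on $E$, a nonnegative combination of their indicators.*

**Proof.** A random coloring $\varphi:P\to\{1,\dots,t^2\}$ is injective on a given set of fewer than $t$ elements with probability greater than $1/2$. There are at most $N^t$ such sets. So there is a list of $\lceil t\log_2N\rceil$ colorings that contains an injective one for each set.

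For each listed $\varphi$, each color $i$, each $q\in Q$ and each $a\in P$, take the groups
$$T(\varphi,i,q)=\{(p,q)\in E:\varphi(p)=i\},$$
$$T(\varphi,a)=\{(p,q)\in E:\ p\ne a,\ \varphi(p)=\varphi(a),\ (a,q)\in E\}.$$
Add the groups obtained by exchanging the roles of $P$ and $Q$. The total number is within the stated bound.

Let $f+h\ge0$ on $E$. For $\theta\in\mathbb R$, put
$$A_\theta=\{p:f(p)\le\theta\},\qquad B_\theta=\{q:h(q)<-\theta\},$$
and let $E_\theta$ be the set of edges with no end in $A_\theta$ or $B_\theta$. An edge $(p,q)$ belongs to $E_\theta$ exactly when $-h(q)\le\theta<f(p)$. Hence, on $E$,
$$f+h=\int_{\mathbb R}\mathbf 1_{E_\theta}\,d\theta .$$
Only finitely many sets $E_\theta$ occur, so it suffices to partition each of them into groups.

No edge joins $A_\theta$ to $B_\theta$. Therefore one of these sets has fewer than $t$ elements, say $A_\theta$. Choose a listed $\varphi$ that is injective on $A_\theta$. The groups $T(\varphi,i,q)$ partition $E$, and for each of them there are two cases.

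- Suppose that $q$ has no neighbor of color $i$ in $A_\theta$. Then the group is contained in $E_\theta$ if $q\notin B_\theta$, and is disjoint from $E_\theta$ otherwise.
- Suppose that $q$ has such a neighbor $a$. Then $a$ is unique and $q\notin B_\theta$. All edges of the group except $(a,q)$ belong to $E_\theta$.

For fixed $a\in A_\theta$, the edges of $E_\theta$ obtained in the second case form exactly $T(\varphi,a)$. This gives the required partition. □

We shall also use the following counting bound [2, Corollary 8]: if $S$ is a uniformly random subset of $\{0,1\}^d$, then, with probability tending to one as $d\to\infty$,
$$\operatorname{xc}(\operatorname{conv}S)\ge \frac{2^{d/2}}{9d}.\tag{4}$$
The next theorem shows that this bound is sharp up to a polynomial factor.

**Theorem 3.**

*(i) Let $S_0$ contain each pattern independently with probability $\rho>0$. With probability at least $1-e^{-m^2}$, every $S$ with $S_0\subseteq S\subseteq\{0,1\}^m$ has a group system of size $O(m^4\rho^{-3}2^{m/2})$.*

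*(ii) Let $S$ be a uniformly random subset of $\{0,1\}^m$. With probability tending to one, both $\operatorname{xc}(\operatorname{conv}S)$ and the least size of a price model for $K(S)$ lie between $2^{m/2}/(18m)$ and $O(m^42^{m/2})$.*

**Proof.** (i) Divide the inputs into parts of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, so that $N\le3\cdot2^{m/2}$. Put $t=\lceil2m/\rho\rceil$. The probability that $S_0$ is not $t$-linked is at most
$$2^{mt}(1-\rho)^{t^2}\le(2e^{-2})^{mt}\le e^{-m^2}.$$
Adding edges keeps a graph $t$-linked, and Lemma 2 applies.

(ii) The upper bounds follow from (i) with $\rho=1/2$ and Theorem 2. The lower bound on the extension complexity is (4).

Now take a price model for $K(S)$ and add the equations $w_1=w_1^U$ and $w_2=w_2^L$. The ratio $w_1/w_2$ then has its largest possible value. So in any representation $w=\sum_v\mu_vw^v$ with $\mu\ge0$, only patterns with $v_1=1$ and $v_2=0$ occur, and $\sum_v\mu_v=1$. The new system thus describes an affine copy of the convex hull of a uniformly random subset of $\{0,1\}^{m-2}$. Apply (4) with $d=m-2$. □

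Lemma 2 also applies to qualitative price information. A partial order $\prec$ on the inputs defines the cone
$$K_\prec=\{w\ge0:\ w_i\le w_j\text{ whenever }i\prec j\}.$$

**Theorem 4.** *For all but a fraction $o(1)$ of the partial orders on $m$ labelled inputs, $K_\prec$ has a price model of size $O(m\log^4m)$.*

**Proof.** Define the levels of an order by repeatedly removing its minimal elements. Kleitman and Rothschild [10] proved that all but a fraction $o(1)$ of the orders have three levels, with cover relations only between consecutive levels.

Fix the three levels. An order of this kind is specified by choosing, for each element of the upper two levels, a nonempty set of lower covers in the preceding level. In a uniformly random such order, these choices are independent and uniform. Each misses a given $t$-element subset of the preceding level with probability at most $2^{-t}$. For $t=\lceil3\log_2m\rceil$, both bipartite graphs of cover relations are therefore $t$-linked, except with probability at most $2m^{2t}2^{-t^2}=o(1)$.

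Apply Lemma 2 to each graph with $f(i)=-w_i$ and $h(j)=w_j$. The comparisons hold if and only if there are $z_T\ge0$ such that $w_j-w_i=\sum_{T\ni(i,j)}z_T$ for every cover relation $(i,j)$. Together with $w\ge0$, this system has $O(m\log^4m)$ inequalities. □

## 5. Arbitrary price sets

An arbitrary $S$ need not be $t$-linked for any useful $t$. Nevertheless, an exponential saving over $2^m$ is always possible.

**Theorem 5.** *There is an absolute constant $c>0$ such that every nonempty $S\subseteq\{0,1\}^m$ has a group system of size $O(2^{(1-c)m})$. Consequently,*
$$\operatorname{xc}(\operatorname{conv}S)=O(2^{(1-c)m}),$$
*and $K(S)$ has a price model of the same size. One may take $c=10^{-19}$.*

For a *block* $J\subseteq\{1,\dots,m\}$ of $b$ inputs, we write patterns as $(p,q)\in P\times Q$, where $P=\{0,1\}^J$ and $Q$ corresponds to the other inputs. We write $\ell(p,q)=f(p)+h(q)$ with $f$ linear, and we put $\Gamma(p)=\{q:(p,q)\in S\}$. The *oscillation* of $f$ on a set is the difference between its largest and smallest values there.

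The idea is to divide $P$ into large cells on which $f$ has small oscillation. Replacing $f$ by its minimum on a cell keeps $\ell$ nonnegative, except at patterns where $\ell$ is already small. A suitable block makes these exceptions rare in every row $\{p\}\times Q$. They can then be specified by short lists. Sections 5.1 and 5.2 provide the block and the cells.

### 5.1. The block

The following lemma shows that a sparse set remains sparse in all rows simultaneously, provided that the block is random and not too large.

**Lemma 3.** *Let $F\subseteq\{0,1\}^m$ with $|F|\le2^{m-\gamma}$, and let $J$ be a uniformly random block of size $b$. Put*
$$\Delta(J)=\max_{p\in P}\frac{|\{q:(p,q)\in F\}|}{|Q|}.$$
*Then $\mathbb E\,\Delta(J)\le\big(2^{-\gamma}e^{b^2/m}\big)^{1/2}$.*

**Proof.** For each $J$, choose a maximizer $p_J$. Define
$$G(v)=\mathbb E_J\big[2^b\,\mathbf 1(v|_J=p_J)\big].$$
For a uniformly random pattern $v$, we have $\mathbb E_v[G(v)\mathbf 1_F(v)]=\mathbb E\,\Delta(J)$.

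Let $J'$ be an independent copy of $J$. Given $J$ and $J'$, the probability that $v|_J=p_J$ and $v|_{J'}=p_{J'}$ is at most $2^{-|J\cup J'|}$. Therefore
$$\mathbb E_vG(v)^2\le\mathbb E\,2^{|J\cap J'|}=\mathbb E_J\sum_{I\subseteq J}\Pr(I\subseteq J')\le\Big(1+\frac bm\Big)^b\le e^{b^2/m}.$$
The Cauchy–Schwarz inequality completes the proof. □

### 5.2. The cells

For a triple $\tau=(q,p,p')\in Q\times P\times P$, let $d(\tau)$ be the number of coordinates in which $p$ and $p'$ differ. Define
$$M(\tau)=\{a\in P:\ (a,q)\in S\ \text{ and }\ (p+p'-a,\,q)\in S\},$$
where addition is over the integers. The set $M(\tau)$ does not depend on $\ell$. It lies in the subcube of dimension $d(\tau)$ spanned by $p$ and $p'$.

**Lemma 4.** *Let $g\ge2$ be an integer and let $|J|=b=100g$. Suppose that $\ell=f+h$ and $\sigma\ge\sigma'$ satisfy*
$$|\{v\in S:\ell(v)\le\sigma\}|\ge2^{m-g},\qquad|\{v\in S:\ell(v)<\sigma'\}|\le2^{m-102g}.$$
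*Then, with probability at least $2^{-3g-5}$, a uniformly random triple $\tau$ satisfies*
$$d(\tau)\ge b/3,\qquad|M(\tau)|\ge2^{d(\tau)-2g-4},\tag{5}$$
*and $f$ has oscillation at most $2(\sigma-\sigma')$ on $M(\tau)$.*

**Proof.** Put $\delta=2^{-g-1}$ and
$$A_q=\{p:(p,q)\in S,\ \ell(p,q)\le\sigma\}.$$
The average of $|A_q|/|P|$ over $q$ is at least $2\delta$. Hence $|A_q|\ge\delta|P|$ for a fraction at least $\delta$ of all $q$. The fraction of $q$ for which some $(p,q)\in S$ has $\ell(p,q)<\sigma'$ is at most $2^{b-102g}=2^{-2g}\le\delta/2$. So, with probability at least $\delta/2$,
$$|A_q|\ge\delta|P|\quad\text{and}\quad\ell(a,q)\ge\sigma'\ \text{ for all }(a,q)\in S.\tag{6}$$

Fix such a $q$. The event $p,p'\in A_q$ has probability at least $\delta^2$. The sum $p+p'$ determines both $d=d(\tau)$ and $M=M(\tau)$. Conditionally on this sum, $p$ is uniform on a subcube with $2^d$ points, and the event implies $p\in M$. Consequently,
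$$\Pr\big(p,p'\in A_q\ \text{ and }\ |M|<2^d\delta^2/4\big)\le\delta^2/4.$$
Also, Hoeffding's inequality gives $\Pr(d<b/3)\le e^{-b/18}\le\delta^2/4$. Since $\delta^2/4=2^{-2g-4}$, with probability at least $\delta^2/2$ we have both $p,p'\in A_q$ and (5). Including the choice of $q$, the probability is at least $\delta^3/4=2^{-3g-5}$.

For such a triple and any $a\in M$,
$$\ell(a,q)+\ell(p+p'-a,q)=\ell(p,q)+\ell(p',q)\le2\sigma.$$
By (6), both terms on the left are at least $\sigma'$. Hence $\sigma'\le\ell(a,q)\le2\sigma-\sigma'$, which bounds the oscillation of $f$ on $M$. □

A linear function has the same oscillation on all translates of a set. We therefore cover $P$ by translates of $M(\tau)$.

**Lemma 5.** *If $b=100g$ and $\tau$ satisfies (5), then $P$ can be partitioned into at most $b\,2^{b-11g+4}$ cells, each contained in a translate of $M(\tau)$.*

**Proof.** Write $M=M(\tau)$ and $d=d(\tau)$. Since $M$ lies in a subcube of dimension $d$, the difference set $P-M$ has at most $2^{b-d}3^d$ elements. By (5) and the inequality $(3/4)^{100/3}<2^{-13}$,
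$$\frac{|P-M|}{|M|}\le2^b\Big(\frac34\Big)^d2^{2g+4}\le2^{b-11g+4}=:k.$$
For every $A\subseteq P$, we have
$$\sum_{z\in P-M}|A\cap(z+M)|=|A|\,|M|.$$
So some translate of $M$ contains a fraction at least $1/k$ of $A$.

Start with $A=P$, and repeatedly remove such an intersection as a new cell. After $bk$ steps, at most $2^be^{-b}<1$ points remain. □

### 5.3. Proof of Theorem 5

Put
$$\gamma=\lfloor10^{-9}m\rfloor,\qquad\eta=2^{-\gamma/6},\qquad R=10^{10},\qquad\kappa=\lfloor3\gamma/R\rfloor.$$
We construct a group system of size $m^{O(1)}2^{m-\kappa}$. This suffices, because $\kappa=3\cdot10^{-19}m-O(1)$.

The singletons always form a group system. We may therefore assume that $m$ is large and that $|S|\ge2^{m-\gamma}$. Let $\mathcal L$ be the set given by Lemma 1.

**Step 1: the scale.** Put $g_1=\gamma$, $g_2=102\gamma$ and $g_3=102^2\gamma$. For $\ell\in\mathcal L$, list its values on $S$ in nondecreasing order, with repetitions. Let $\sigma_k$ be the value in position $2^{m-g_k}$.

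Since $\ell$ is valid, $\sigma_1\ge\sigma_2\ge\sigma_3\ge0$. Hence we can assign to $\ell$ an index $k\in\{1,2\}$ such that
$$2(\sigma_k-\sigma_{k+1})\le\sigma_1.\tag{7}$$
Put $g=g_k$ and $b=100g$. The set
$$F_\ell=\{v\in S:\ell(v)<\sigma_1\}$$
has fewer than $2^{m-\gamma}$ elements.

**Step 2: the block.** Since $b\le10200\gamma$ and $\gamma\le10^{-9}m$, we have $e^{b^2/m}\le2^{\gamma/5}$. Lemma 3, applied to $F_\ell$, gives $\mathbb E\,\Delta(J)\le2^{-2\gamma/5}\le\eta^2/2$. By Markov's inequality, with probability at least $1/2$,
$$|\{q:(p,q)\in F_\ell\}|\le\eta^2|Q|\qquad\text{for every }p\in P.\tag{8}$$

By Lemma 1, for each value of $k$ there is a list of $2m^2$ blocks that contains such a block for every $\ell$ with that index. Thus $\mathcal L$ splits into at most $4m^2$ classes, in each of which $k$ and $J$ are fixed and (8) holds. It suffices to construct groups for one class $\mathcal L'$.

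**Step 3: the cells.** Each $\ell\in\mathcal L'$ satisfies the hypotheses of Lemma 4 with $\sigma=\sigma_k$ and $\sigma'=\sigma_{k+1}$. By Lemma 1, there is a list of at most $m^22^{3g+5}$ triples that contains, for every $\ell\in\mathcal L'$, a triple with the properties stated in Lemma 4. Discard the triples that violate (5). For each remaining triple, fix a partition of $P$ as in Lemma 5.

These partitions have $m^{O(1)}2^{b-8g}$ cells in total. By (7), we can assign one of the partitions to each $\ell\in\mathcal L'$ so that
$$f\text{ has oscillation at most }\sigma_1\text{ on each of its cells.}\tag{9}$$

**Step 4: the layers.** We divide each cell $C$ further, in a way that does not depend on $\ell$. Put $C_0=C$. As long as $C_i$ is nonempty, define
$$\Lambda_i=\big\{q\in Q:\ |\{p\in C_i:(p,q)\in S\}|\le\eta|C_i|\big\},$$
$$C_{i+1}=\big\{p\in C_i:\ |\Gamma(p)\cap\Lambda_i|>2\eta|Q|\big\}.$$
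At most $\eta|C_i||Q|$ patterns of $S$ lie in $C_i\times\Lambda_i$. Hence $|C_{i+1}|\le|C_i|/2$, and the sets $D=C_i\setminus C_{i+1}$ partition $C$ into at most $b+1$ nonempty *layers*.

We regard a layer as labelled by its cell and its index, and write $\Lambda_D=\Lambda_i$. There are $m^{O(1)}2^{b-8g}$ layers in total, and
$$|\Gamma(p)\cap\Lambda_D|\le2\eta|Q|\qquad\text{for every }p\in D.\tag{10}$$

**Step 5: the exceptions.** Fix $\ell\in\mathcal L'$, and let $D=C_i\setminus C_{i+1}$ be a layer of a cell $C$ in its assigned partition. Put $f_C=\min_{p\in C}f(p)$. Call $q$ *critical* for $C$ if $f_C+h(q)<0$.

If $q$ is critical, $p\in C$ and $(p,q)\in S$, then (9) gives
$$\ell(p,q)\le f_C+\sigma_1+h(q)<\sigma_1.$$
Thus $(p,q)\in F_\ell$. By (8), each $p\in C$ has at most $\eta^2|Q|$ critical elements in $\Gamma(p)$.

Let $H_D$ be the set of critical elements outside $\Lambda_D$. Counting the patterns of $S$ in $C_i\times H_D$ in two ways gives
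$$\eta|C_i|\,|H_D|\le|C_i|\,\eta^2|Q|.$$
Hence $|H_D|\le\eta|Q|$. For $p\in D$, put
$$Z_p=H_D\cup\big(\Gamma(p)\cap\Lambda_D\big).$$
By (10), $|Z_p|\le3\eta|Q|$. Moreover, $Z_p$ contains every critical element of $\Gamma(p)$. Since the layers assigned to $\ell$ partition $P$, this defines $Z_p$ for every $p\in P$.

**Step 6: the buckets.** Partition $Q$ uniformly at random into *buckets* of size $2^\kappa$. A given bucket contains at least $R$ elements of a given $Z_p$ with probability at most
$$\binom{2^\kappa}{R}(3\eta)^R\le(3\eta2^\kappa)^R\le2^{-\gamma R/7}\le2^{-m-1}.$$
There are at most $2^m$ pairs consisting of a point $p$ and a bucket. So, with probability at least $1/2$,
$$|Z_p\cap\beta|<R\qquad\text{for every }p\in P\text{ and every bucket }\beta.\tag{11}$$
By Lemma 1, there is a list of $2m^2$ bucket partitions that contains one satisfying (11) for every $\ell\in\mathcal L'$.

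**Step 7: the groups.** For every bucket $\beta$ of every listed bucket partition, take two kinds of groups. The first kind is
$$T_1(p,\beta)=S\cap(\{p\}\times\beta),\qquad p\in P.$$
There are at most $2m^22^{m-\kappa}$ of these.

For the second kind, take any layer $D$, any $q\in\beta$, and any two subsets $H,\Pi\subseteq\beta$ with fewer than $R$ elements each. Put
$$T_2(D,\beta,q,H,\Pi)=\big\{(p,q)\in S:\ p\in D,\ \ \Gamma(p)\cap\beta\cap(H\cup\Lambda_D)=\Pi\big\}.$$
A bucket has at most $2^{\kappa R}$ subsets with fewer than $R$ elements. Since $g\ge\gamma$ and $2\kappa R\le6\gamma$, the number of these groups is at most
$$2m^2\cdot m^{O(1)}2^{b-8g}\cdot2^{m-b}\cdot2^{2\kappa R}\le m^{O(1)}2^{m-2\gamma}.$$
The whole family therefore has $m^{O(1)}2^{m-\kappa}$ members. It is the same family for all $\ell\in\mathcal L'$.

**Step 8: the representation.** Fix $\ell\in\mathcal L'$, its assigned layers, and a listed bucket partition satisfying (11). Let $D$ be one of these layers, with cell $C$. For $\Pi\subseteq Q$, define
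$$\theta(D,\Pi)=\min\big(\{-f_C\}\cup\{h(q'):q'\in\Pi\}\big).$$
For $p\in D$ and a bucket $\beta$, put $\Pi(p,\beta)=\Gamma(p)\cap\beta\cap Z_p$. For every $(p,q)\in S$ with $p\in D$ and $q\in\beta$,
$$\ell(p,q)=\big[f(p)+\theta(D,\Pi(p,\beta))\big]+\big[h(q)-\theta(D,\Pi(p,\beta))\big].\tag{12}$$

The first bracket equals either $f(p)-f_C$ or $\ell(p,q')$ for some $q'\in\Gamma(p)$. In both cases it is nonnegative. It depends only on $p$ and $\beta$, so it is constant on $T_1(p,\beta)$. These groups partition $S$.

The second bracket is also nonnegative. Indeed, if $q$ is not critical for $C$, then $h(q)\ge-f_C$. If $q$ is critical, then $q\in\Pi(p,\beta)$ by Step 5. In either case $h(q)\ge\theta(D,\Pi(p,\beta))$.

Finally, for $p\in D$,
$$\Pi(p,\beta)=\Gamma(p)\cap\beta\cap\big((H_D\cap\beta)\cup\Lambda_D\big).$$
Both $\Pi(p,\beta)$ and $H_D\cap\beta$ are contained in $Z_p\cap\beta$, so they have fewer than $R$ elements. Hence the nonempty sets $T_2(D,\beta,q,H_D\cap\beta,\Pi)$ belong to our family and partition $S$. On each of them the second bracket has the constant value $h(q)-\theta(D,\Pi)$.

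Thus (12) is a representation of the form (2). The union of the families for the at most $4m^2$ classes is a group system of size $m^{O(1)}2^{m-\kappa}$. The remaining assertions follow from Theorem 2. □

**Comment 2.** Suppose that each price has $2^k$ equally spaced levels instead of two. A price vector is then an affine function of $km$ binary digits. Hence the cone generated by any subset of the $N=2^{km}$ grid points has a price model of size $O(N^{1-c})$.

**Comment 3.** Theorem 5 also applies to the DMU constraints of Model (1). Suppose that each coordinate of $(x_j^U,y_j^L)$ takes one of two values as $j\ne o$ varies. Then $wx_j^U-uy_j^L$ is an affine function of a pattern in $\{0,1\}^{m+s}$. By (2), these constraints can be replaced by equations in $O(2^{(1-c)(m+s)})$ nonnegative variables.

## 6. Comparison with other works

### 6.1. The models of Camanho and Dyson and of Mostafaee and Saljooghi

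The linear programs of [3] and [15] for the upper bound treat $S=\{0,1\}^m$. In that case they are much smaller than ours. Theorems 1 and 3 show that no system of price restrictions of polynomial size can serve a typical $S$. Theorem 5 shows that auxiliary variables still give an exponential saving over $2^m$ for every $S$.

Qualitative data are proposed for future study in [15], and Theorem 4 treats ordinal information on prices. A typical partial order has $\Theta(m^2)$ cover relations [10], none of which is implied by the others. For bipartite systems of two-variable inequalities of this type, Aprile et al. [1] proved the general bound $O(m^2/\log m)$. Theorem 4 gives a nearly linear bound, but only for almost all orders.

### 6.2. The method of Hrubeš and Talebanfard

The bound $O(2^m/m)$ is obtained by splitting the coordinates into two halves and covering the resulting graph by complete bipartite graphs [6,8]. We borrow the split in Section 4. The groups $T(\varphi,a)$ replace the covering.

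Hrubeš and Talebanfard [8] also construct, for every $S$, a polytope of extension complexity $O(2^{m/2})$ whose 0/1 points are exactly $S$. That polytope may be larger than $\operatorname{conv}S$, so using it in Model (1) may overstate $CE_o^U$. Our formulations describe the convex hull exactly.

### 6.3. The methods of Shitov and of Kwan, Sauermann and Zhao

Shitov [17] obtained sublinear formulations for polygons. Kwan et al. [12] obtained formulations of square-root size for convex hulls of random points on a sphere or in a ball of fixed dimension. These works let many vertices share one inequality, and absorb the resulting error at vertices with large slack. Identity (12) follows the same principle. Their estimates are for fixed dimension, whereas here the dimension is at least the binary logarithm of the number of vertices.

Several other ingredients have earlier sources. The sets $M(\tau)$ are discrete analogues of the regions introduced by Macbeath [13]. The calculation in Lemma 3 is a second moment argument of the kind used for spread families [14]. Lemma 5 is the usual greedy covering by translates, and the colorings in Lemma 2 form a perfect hash family [7].

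## 7. Illustrative example

The saving in Theorem 5 appears only for very large $m$. The construction of Section 4 can, however, be seen in a small case.

Let six inputs have price ranges $[3,4]$. Write a pattern as $(p,q)$ with $p,q\in\{0,1\}^3$, and suppose that the admissible patterns are those with $p\ne q$. The direct price model has 56 inequalities.

In the proof of Lemma 2, either one of $A_\theta$ and $B_\theta$ is empty, or both equal the same singleton $\{a\}$. Hence a group system is formed by the 8 rows, the 8 columns, and the 8 sets $\{(p,q)\in S:p\ne a,\ q\ne a\}$. Let $\alpha_p$ and $\alpha'_q$ be the row and column sums of $\mu$, and let $\lambda$ be its total. The graph is connected, so any row and column sums with equal totals can occur. Model (3) becomes
$$
\begin{aligned}
&w_i=3\lambda+\sum_pp_i\alpha_p,\qquad w_{i+3}=3\lambda+\sum_qq_i\alpha'_q,\qquad i=1,2,3,\\
&\sum_p\alpha_p=\sum_q\alpha'_q=\lambda,\\
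&\alpha_a\ge0,\qquad\alpha'_a\ge0,\qquad\alpha_a+\alpha'_a\le\lambda,\qquad a\in\{0,1\}^3.
\end{aligned}
$$
This model has 24 inequalities. Now consider the three DMUs in Table 1.

**Table 1.** Inputs and output of the three units.

| DMU | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $y$ |
|---|---|---|---|---|---|---|---|
| $o$ | 8 | 8 | 8 | 8 | 8 | 8 | 1 |
| 1 | 7 | 6 | 4 | 9 | 10 | 12 | 1 |
| 2 | 9 | 10 | 12 | 7 | 6 | 4 | 1 |

At prices $w$, the cost efficiency of $\mathrm{DMU}_o$ is
$$1-\frac{|w_1+2w_2+4w_3-w_4-2w_5-4w_6|}{8(w_1+\dots+w_6)}.$$
At every admissible extreme price, the numerator is at least 1 and the denominator is at most 184. Enumeration of the extreme points therefore gives at most $183/184$. At the midpoint of the prices with patterns $(p,q)$ and $(q,p)$, the numerator vanishes. So Model (1), with the 24 inequalities above, returns $CE_o^U=1$.

## 8. Conclusions

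Auxiliary variables give an exponential saving over $2^m$ for every set of admissible low and high price combinations. The upper bound of CE is always the value of one linear program with $O(2^{(1-c)m})$ price inequalities, and the same bound holds for the extension complexity of every 0/1 polytope. For almost all sets, the optimal exponent is exactly $1/2$.

These are results on the size of exact models. The constant $c$ has not been optimized and is too small for computational use. The coefficient matrices may also be dense, so we claim no saving in running time. The worst-case exponent is now known to lie in $[1/2,\,1-c]$. It remains open whether it equals $1/2$, that is, whether random price sets are essentially the hardest to describe.
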